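# 1 Coreset for Optimal Decision Tree: A Short Proof

Claude

*Autonomous unpublished manuscript*

We reprove Theorem 1 of [1], the $(1+\varepsilon)^h$ guarantee for OT-Coreset. The algorithm and the statement are due to [1]. Its pseudo-code has two slips, which we correct in Section 1.3. Both corrections are needed for the theorem to be true.

## 1.1 Notation

Fix positive integers $d$ and $H$, a real $\varepsilon>0$, and a map $\mathcal A:\{0,\dots,H\}\to\{0,\dots,d-1\}$. Nodes at height $h$ split along axis $\mathcal A(h)$. The coordinates of $p\in\mathbb R^d$ are $p[0],\dots,p[d-1]$.

The costs below depend only on the set of rows of the input matrix, so we work with finite sets $P\subset\mathbb R^d$. We write $\operatorname{diam}(P)=\max_{p,q\in P}\|p-q\|$, with $\operatorname{diam}(\emptyset)=0$.

## 1.2 Definitions

At height $h\geq1$, a threshold $t\in\mathbb R$ splits $P$ into two *sides*:

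$$\mathcal L(P,h,t):=\{p\in P\mid p[\mathcal A(h)]\le t\},\qquad \mathcal R(P,h,t):=P\setminus\mathcal L(P,h,t).$$

The costs are

$$
\begin{aligned}
cost(P,0,t)&:=\operatorname{diam}(P),\\
cost(P,h,t)&:=opt(\mathcal L(P,h,t),h-1)+opt(\mathcal R(P,h,t),h-1) &&(h\ge1),\\
opt(P,h)&:=\max_{t\in\mathbb R}\,cost(P,h,t) &&(h\ge0).
\end{aligned}
$$

These agree with [1], except that $cost(P,0,t)$ is left undefined there. We give it the cost of a single leaf. The maximum is attained because $P$ has finitely many splits. The word "optimal" suggests that a minimum may have been intended, and everything below holds for either choice.

## 1.3 Algorithm

**Algorithm 1.1:** Base$(P)$

```
if P = ∅ then return ∅
choose p, q ∈ P with ‖p − q‖ = diam(P)
return {p, q}
```

**Algorithm 1.2:** OT-Coreset$(P,\mathcal A,\varepsilon,h)$

```
 1  if h = 0 then return Base(P)
 2  X ← {P}
 3  for each M ∈ {sort(P), reverse(sort(P))}
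 4      Q ← ∅,  L ← ∅
 5      for each point p of M, in order
 6          if opt(Q ∪ {p}, h−1) ≥ (1+ε)·opt(L, h−1)
 7              L ← Q,  R ← P ∖ (L ∪ {p})
 8              X ← X ∪ {L, R, L ∪ {p}, R ∪ {p}}
 9          Q ← Q ∪ {p}
10  return the union of OT-Coreset(x, 𝒜, ε, h−1) over all x ∈ X
```

Sorting is by coordinate $\mathcal A(h)$, with ties in any order. Each of the two runs of lines 4–9 is called a *scan*. The version in [1] also prints the threshold $p[\mathcal A(h)]$ whenever the test in line 6 succeeds, which does not affect the returned set.

The two corrections are as follows.

1. Base takes both of its points from the same farthest pair. In [1] they are selected separately, so one point could be selected twice, losing the diameter already at $h=0$.
2. Line 4 is executed before each scan. In [1] it is executed only before the first, although the analysis there treats the two scans symmetrically. Section 2 shows that the theorem fails without this reset.

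Keeping a prefix whenever a monotone cost has grown by a factor $1+\varepsilon$, and losing that factor once per level, is an older idea. Guha, Koudas and Shim [2] use it to construct histograms, and the smooth histograms of Braverman and Ostrovsky [3] keep similar checkpoints. The decision tree coresets of Jubran et al. [4] address a different problem, the squared loss of labels on a grid.

## 1.4 Analysis

**Theorem 1.** *Let $P\subset\mathbb R^d$ be finite, let $0\le h\le H$ be an integer, and let $C$ be the output of Algorithm 1.2 on $(P,\mathcal A,\varepsilon,h)$. Then for every real $t$,*

$$cost(C,h,t)\le cost(P,h,t)\le(1+\varepsilon)^h\,cost(C,h,t).$$

*Proof.* Deleting points cannot increase a diameter or enlarge a side of a split. Hence, by induction on the height, $cost$ and $opt$ are monotone under inclusion. The algorithm returns a subset of its input, so the left inequality follows.

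We prove the right inequality by induction on $h$, for all $P$ and $t$. It holds for $h=0$ because Base preserves the diameter.

Let $h\ge1$ and let $S$ be a nonempty side of the split of $P$ at $t$. One of the two scans visits the points of $S$ first, so it reaches line 6 with $Q\cup\{p\}=S$. If this test succeeds, put $x=S$. If it fails, let $x$ be the current value of $L$. In both cases

$$x\subseteq S\qquad\text{and}\qquad opt(S,h-1)\le(1+\varepsilon)\,opt(x,h-1).$$

In both cases line 8 also puts $x$ in $X$: at this test if it succeeds, and at the last successful test otherwise. (The first test of a scan always succeeds.) So the output $c$ of the recursive call on $x$ satisfies $c\subseteq S\cap C$. The induction hypothesis for $x$, optimized over the threshold, and then monotonicity give

$$opt(S,h-1)\le(1+\varepsilon)\,opt(x,h-1)\le(1+\varepsilon)^h\,opt(c,h-1)\le(1+\varepsilon)^h\,opt(S\cap C,h-1).$$

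If $S$ is empty, the first and last terms are both $0$. Since $S\cap C$ is the corresponding side of the split of $C$ at $t$, adding over the two sides completes the proof. $\square$

The proof in [1] asserts a stronger claim, in which an arbitrary $A\subseteq P$ is added to the coreset. Since $C\subseteq C\cup A\subseteq P$, Theorem 1 and monotonicity give

$$(1+\varepsilon)^{-h}\,cost(P,h,t)\le cost(C\cup A,h,t)\le cost(P,h,t).$$

For $0<\varepsilon\le1$ we have $1-\varepsilon\le(1+\varepsilon)^{-1}$, so this implies the bounds $(1\pm\varepsilon)^h$ claimed there. Optimizing over $t$ gives the same bounds for $opt$.

Induction on the height and monotonicity both appear in [1]. That proof carries $A$ through the induction, distinguishes printed thresholds from all others, and bounds each side from above and below using the two printed thresholds adjacent to $t$. The proof above replaces these steps by one execution of line 6, the one that tests the side itself.

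It also avoids the assertion in [1] that the left costs at consecutive printed thresholds are within a factor $1+\varepsilon$. That assertion can fail. For $P=\{0,1\}\subset\mathbb R$ and $h=1$, both $0$ and $1$ are printed, and their left costs are $0$ and $1$.

# 2 (No) Guarantee Without the Reset

This section justifies the second correction in Section 1.3. The proof of Theorem 1 does not depend on it.

**Theorem 2.** *Let $0<\varepsilon\le1/3$, $d=2$, $h=1$ and $\mathcal A(1)=0$. Suppose that line 4 of Algorithm 1.2 is executed only before the first, ascending, scan. Then there are a set $P$ of six points and a real $t$ for which the output $C$ satisfies*

$$cost(C,1,t)<(1-\varepsilon)\,cost(P,1,t).$$

*Proof.* For $1\le i\le 6$ put $a_i=10-i$ and $p_i=(i,(-1)^ia_i)$, and let $P=\{p_1,\dots,p_6\}$. Then

$$\|p_i-p_j\|^2\le2(a_i^2+a_j^2),$$

with equality when $i-j$ is odd. The $a_i$ are positive and decreasing, so for $i<j$ the unique farthest pair of $\{p_i,\dots,p_j\}$ is $\{p_i,p_{i+1}\}$.

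The tests at $p_1,p_2,p_3$ succeed, because $L$ has at most one point when they are made. Afterwards $L=\{p_1,p_2\}$, whose diameter is $\operatorname{diam}(P)=\sqrt{290}$. Since $L$ is not reset, every later test in both scans fails.

Thus $X$ consists of the prefixes of length at most three and the suffixes starting at $p_1,p_2,p_3,p_4$. Applying Base to these sets gives $C=\{p_1,\dots,p_5\}$. For $t=4$,

$$cost(C,1,4)=\sqrt{290}<\tfrac23\left(\sqrt{290}+\sqrt{82}\right)=\tfrac23\,cost(P,1,4)\le(1-\varepsilon)\,cost(P,1,4).\qquad\square$$
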